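\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\var}{\operatorname{var}}

\title{A Cube-Root Law for the Per-Hop Latency\\ of Fully Reserved Packet Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Models of Delay Constrained Routing (DCR) charge a flow the latency $L/r+L/w$ on every link, where $L$ is the packet size, $r$ the reserved rate and $w$ the link speed. This formula comes from one family of schedulers, and it holds even when the reservations use up the whole link. We ask how much \emph{any} scheduler can improve it, for leaky-bucket flows of equal-size packets on given paths. We construct a centrally computed timetable in which a flow pays $L/r$ only once, and then $O((w/r_{\min})^{1/3})\,L/w$ per link, $r_{\min}$ being the smallest reservation on that link. In the worst case this is optimal up to a constant, even for identical periodic flows and whatever one-off delay is allowed. We also find the exchange rate between the two terms of the formula. If each link carries a bounded number of dyadic rate classes, the latency $bL/r+O(b^{-1/2})\,L/w$ is achievable for every $0<b\le1$, and this is optimal already for two classes. The upper bounds use the recent solution of the Koml\'os problem. \\*[2mm]

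{\bf Keywords:} Delay-constrained routing, Packet scheduling, Worst-case delay, Discrepancy theory.
\end{abstract}

\section{Introduction}\label{sec:intro}

Real-time applications need the network to bound the \emph{worst-case delay} (WCD) of their packets. The \emph{Delay Constrained Routing} problem (DCR) asks for the cheapest path and rate reservations that give such a guarantee. It is a mixed-integer conic program \cite{FGS15}, for which Frangioni, Galli, Mencarelli and Sorbera \cite{FGMS26} have recently designed a spatial Benders algorithm. Much of the nonlinear structure of these models comes from one term: a flow with reserved rate $r$ and packets of size $L$ is charged $L/r$ \emph{at every hop}. The same term makes long paths expensive, since meeting a deadline over $h$ hops takes a rate roughly proportional to $h$.

\smallskip
\noindent
The term is inherited from rate-proportional schedulers, which have a valuable feature: they need no spare capacity. It is natural to ask whether the term belongs to those schedulers or to the network itself. In other words, \emph{what is the best delay formula that can be guaranteed when links may be fully reserved?} The known additive guarantees \cite{AFHLZ00,AZ99} do not answer this, since they leave a fraction of each link unused.

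\smallskip
\noindent
We answer the question up to constants, for packets of equal size and centrally computed schedules. Let a link have speed $w$ and smallest reservation $r_{\min}$, and measure time in units of $L/w$. Then the best worst-case latency per hop that is common to all flows of the link has order $(w/r_{\min})^{1/3}$, against $w/r_{\min}$ for the slowest flow under the classical formula. If the latency may also contain a term $bL/r$, and the link carries a bounded number (at least two) of rate classes, the order becomes $\min\{(w/r_{\min})^{1/3},b^{-1/2}\}$. So, when rates can be arbitrarily small, the nonlinear term of DCR cannot be removed by any scheduler. With boundedly many classes it can be divided by $K$, at the price of multiplying the constant term by $\Theta(\sqrt K)$. Leaving a fraction $\varepsilon$ of the link unreserved just adds $\varepsilon^{-1/2}$ to these minima.

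\smallskip
\noindent
Section \ref{sec:prob} sets up the model and discusses earlier work, and Section \ref{sec:formul} states the results. The upper bound is built in Sections \ref{sec:windows} and \ref{sec:algo}, and the lower bound in Section \ref{sec:lower}. Section \ref{sec:end} lists what remains open.

\section{Problem definition}\label{sec:prob}

The network is a finite directed graph. An arc $e$ has a \emph{speed} $w_e$ and a \emph{fixed delay} $l_e\ge0$, which accounts for propagation and processing. All packets have size $L$. The arc transmits one packet at a time, without interruption, in time $p_e=L/w_e$, and the packet is available at the head of $e$ after a further time $l_e$. Buffers are unbounded. There are finitely many \emph{flows}, and flow $k$ has:
\begin{itemize}
 \item a simple path $P_k$;
 \item a \emph{burst} $\sigma_k$ and an \emph{arrival rate} $\rho_k$: starting from time $0$, it injects at most $\sigma_k+\rho_k\tau$ bits in any closed interval of length $\tau$;
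 \item \emph{reserved rates} $r_{ke}\ge\rho_k>0$ for $e\in P_k$, whose minimum is $z_k$.
\end{itemize}
Unused arcs are discarded. The only condition linking the flows is $\sum_k r_{ke}\le w_e$. We describe the reservations on arc $e$ by
\[
 \textstyle
 \varepsilon_e=1-\sum_k r_{ke}/w_e\;,\qquad M_e=w_e/\min_k r_{ke}\;,
\]
and by the number $J_e$ of \emph{rate classes}, i.e., of intervals $[2^i,2^{i+1})$, $i\in\ZZ$, that contain some $r_{ke}$. Note that $J_e\le2+\log_2M_e$. A \emph{schedule} is any feasible choice of transmission times. The \emph{delay} of a packet runs from its injection to its availability at the destination. A \emph{periodic flow of rate $r$} reserves $r$ on all its arcs and injects one packet at each of the times $0,L/r,2L/r,\dots$

\smallskip
\noindent
Packetized Generalized Processor Sharing and its relatives \cite{PG94,GLV95} guarantee flow $k$ the WCD
\begin{equation}\label{eq:srp}
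 \frac{\sigma_k}{z_k}+\sum_{e\in P_k}\Big(\frac{L}{r_{ke}}+\frac{L}{w_e}+l_e\Big)\;,
\end{equation}
which is the formula used in \cite{FGS15,FGMS26}. DCR models for other practical schedulers are given in \cite{FGS17}. A different line of work starts from the theorem of Leighton, Maggs and Rao \cite{LMR94}, by which one batch of packets on given paths can be delivered in time $O(\text{congestion}+\text{dilation})$; see also \cite{R13}. Andrews, Fern\'andez, Harchol-Balter, Leighton and Zhang \cite{AFHLZ00} extended it to flows, obtaining delay $O(1/r+h)$ over $h$ unit-speed arcs when all $\varepsilon_e\ge\varepsilon>0$. A simpler coordinated scheduler was given in \cite{AZ99}. These are the results closest to ours. Their constants depend on $\varepsilon$, and they say nothing at $\varepsilon=0$. We know of no earlier result on the optimal latency in that case.

\smallskip
\noindent
Several ideas below are borrowed. Inserting waiting times at a hierarchy of scales along each path is from \cite{LMR94}, and scheduling tokens rather than packets is from \cite{AFHLZ00}. Rounding one binary digit at a time is the technique of \cite{LSV86}. Vector balancing has a long history in scheduling \cite{S94,BRS22}, and wavelet coordinates were used for interval discrepancy in \cite{BJSS20}. The main external tool is the following theorem of Guo, Fang and Lu \cite[Theorem 1.1]{GFL26}. An elementary proof, with constant $36$, is in \cite{KL26}.

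\medskip
\noindent
{\bf Koml\'os bound.} \emph{For any finitely many vectors $v_u\in\RR^d$ with $\|v_u\|_2\le1$ there are signs $\xi_u\in\{-1,1\}$ with $\|\sum_u\xi_uv_u\|_\infty<3\sqrt{2\pi}<8$.}

\section{Delay formul\ae}\label{sec:formul}

We use the convention $0^{-1/2}=+\infty$. All constants, including those hidden in $O(\cdot)$, are absolute.

\begin{theorem}\label{thm:up}
There is a constant $c_1$ such that, for every instance and every $b\in[0,1]$, some schedule gives each packet of each flow $k$ a delay of at most
\begin{equation}\label{eq:new}
 \frac{\sigma_k+L}{z_k}+\sum_{e\in P_k}\Big(b\,\frac{L}{r_{ke}}+c_1\mu_e\frac{L}{w_e}+l_e\Big)\;,
 \qquad
 \mu_e=\min\Big\{M_e^{1/3},\,\frac{J_e}{\sqrt b},\,\frac1{\sqrt{\varepsilon_e}}\Big\}\;.
\end{equation}
The schedule follows a timetable that does not depend on the injection times.
\end{theorem}

\noindent
In the lower bound the schedule may know the whole future and reorder packets freely. We write $h$ for the number of arcs in the path of a packet, and $r$ for the rate of its flow.

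\begin{theorem}\label{thm:low}
There is a constant $0<c_2\le1$ with the following property. For all $a\ge1$ and $D\ge0$ there are two instances on acyclic graphs, with $L=w_e=1$, $l_e=0$, periodic flows whose rates depend only on $a$, and
\[
 M_e\le a^3/c_2\;,\qquad \varepsilon_e\ge c_2/a^2\qquad\text{for all }e\;,
\]
such that:
\begin{itemize}
 \item[(i)] in the first, all flows have the same rate, and every schedule delays some packet by more than $D+ha$;
 \item[(ii)] in the second, $J_e\le2$ for all $e$, and every schedule delays some packet by more than $D+h\big(a+c_2/(a^2r)\big)$.
\end{itemize}
\end{theorem}

\noindent
To compare the two, fix $M\ge1$, $0\le\varepsilon<1$, $1\le J\le\infty$ and $b\in[0,1]$. Consider all instances with $L=w_e=1$, $l_e=0$, periodic flows, $M_e\le M$, $\varepsilon_e\ge\varepsilon$ and $J_e\le J$. Let $a^*$ be the infimum of the $a\ge1$ for which, with some function $D(\cdot)$, every such instance has a schedule with delays at most $D(r)+h(a+b/r)$.

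\begin{corollary}\label{cor:tight}
If $b=0$ or $J\ge2$, then
\[
 \sqrt{c_2}\,\min\{M^{1/3},b^{-1/2},\varepsilon^{-1/2}\}\;\le\;a^*\;\le\;c_1\min\{M^{1/3},Jb^{-1/2},\varepsilon^{-1/2}\}\;.
\]
In particular, $a^*=\Theta(M^{1/3})$ when $b=\varepsilon=0$, for every $J$.
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{thm:up} with $D(r)=2/r$. Call $a$ the left-hand side. If $a<1$ there is nothing to prove. Otherwise $a^3/c_2\le M$ and $c_2/a^2\ge\max\{\varepsilon,b\}$. Given $D(\cdot)$, apply Theorem \ref{thm:low} with $D\geq0$ exceeding $D(r)$ for the finitely many rates involved, using (i) if $b=0$ and (ii) otherwise.
\end{proof}

\noindent
For example, let at most $T$ paths share each unit arc, and let each path receive a packet every $T$ steps. Then delay $2T+c_1hT^{1/3}$ is achievable, and no bound of the form $D(T)+h\cdot o(T^{1/3})$ is. Thus the congestion-plus-dilation theorem has no analogue at full throughput.

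\smallskip
\noindent
Formula \eqref{eq:new} has the same shape as \eqref{eq:srp}. Once the operator fixes upper bounds on the $\mu_e$, say by imposing a smallest reservation, it yields the DCR model of \cite{FGMS26} with different data: $\sigma$ becomes $\sigma+L$, the numerator $L$ of the variable latency becomes $bL$, and the constant arc delays grow. For $b=0$ the WCD depends on the flow's own rates only through $z_k$, so equal rates along the path are optimal.

\smallskip
\noindent
The exponent $1/3$ has a simple intuition. If a packet keeps a rigid timing over $\ell$ hops, an imbalance of order $\sqrt\ell$ packets per arc can be achieved but not avoided. Changing the timing costs up to one period $M$, i.e., $M/\ell$ per hop. The two costs are equal for $\ell=M^{2/3}$.

\section{Placing the windows}\label{sec:windows}

Flow $k$ receives one \emph{token} every $T_k=L/z_k$ time units. We first regard each token as a unit of fluid spread over a whole period. We then repeatedly move it into the left or right half of its interval, until it sits in a short \emph{window} on each arc.

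\subsection{One halving step}

For an interval $I=[\alpha,\alpha+\lambda]$ let $U_I$ be the distribution function of the uniform measure on $I$, and let
\[
 g_I(t)=\big[(t-\alpha)_+-2(t-\alpha-\lambda/2)_++(t-\alpha-\lambda)_+\big]/\lambda
\]
be the tent of height $1/2$ over $I$. Replacing $I$ by its left half adds $g_I$ to $U_I$, and replacing it by its right half subtracts $g_I$.

\begin{lemma}\label{lem:tent}
Let $W>0$, and let finitely many indices $f$ have tolerances $\Delta_f\ge1$. Each of finitely many items $u$ is given a set $S_u$ of indices with $\sum_{f\in S_u}\Delta_f^{-2}\le2$ and, for each $f\in S_u$, an interval $I_{uf}$ of length in $(W/2,W]$. Then there are signs $\xi_u$ such that the functions $E_f=\sum_{u:f\in S_u}\xi_u\,g_{I_{uf}}$ satisfy
\[
 |E_f(t')-E_f(t)|=O(\Delta_f)\min\big\{1,(|t'-t|/W)^{3/4}\big\}\qquad\text{for all }f,t,t'\;.
\]
\end{lemma}
\begin{proof}
Let $\Gamma_d=2^{-d}W\ZZ$. The Faber--Schauder coefficients of a function $g$ are $c_{0,x}(g)=g(x)$ for $x\in\Gamma_0$, and
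\[
 c_{d,x}(g)=g(x)-\tfrac12\big(g(x-2^{-d}W)+g(x+2^{-d}W)\big)\qquad d\ge1,\;x\in\Gamma_d\setminus\Gamma_{d-1}\;.
\]
For each $d\ge1$, a function $(t-t_0)_+$ has at most one nonzero coefficient, of absolute value at most $2^{-d-1}W$. Also, the interior of $I_{uf}$ contains at most one point of $\Gamma_0$. Hence each of our tents has at most three nonzero coefficients for each $d$, and
\begin{equation}\label{eq:coef}
 \textstyle\sum_x|c_{d,x}(g_{I_{uf}})|\le4\cdot2^{-d}\qquad d\ge0\;.
\end{equation}
Choose $d_0$ so that $2^{d_0/4}$ is at least four times the number of items. Associate with item $u$ the vector with coordinates $(f,d,x)$, $d\le d_0$, and entries $2^{3d/4}c_{d,x}(g_{I_{uf}})/\Delta_f$ (zero if $f\notin S_u$). By \eqref{eq:coef} its squared norm is at most $32\sum_{d\ge0}2^{-d/2}<11^2$. The Koml\'os bound gives signs with
\[
 |c_{d,x}(E_f)|\le88\,\Delta_f\,2^{-3d/4}
\]
for $d\le d_0$. For $d>d_0$ this holds for any signs, by \eqref{eq:coef}.

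\smallskip
\noindent
Now write $E_f=\sum_{d\ge0}F_d$, where $F_0+\dots+F_d$ is the piecewise linear interpolant of $E_f$ on $\Gamma_d$. The values of $F_d$ on $\Gamma_d$ are zeros or coefficients $c_{d,x}(E_f)$, so
\[
 |F_d(t')-F_d(t)|\le176\,\Delta_f\,2^{-3d/4}\min\{1,2^d|t'-t|/W\}\;.
\]
Summing over $d$ gives two geometric series and proves the claim.
\end{proof}

\subsection{Halving along the paths}

The tokens of flow $k$ are $(k,j)$, $j=0,1,2,\dots$ For $e\in P_k$ let $T_{ke}$ be the smallest number of the form $2^{-i}T_k$, with $i\ge0$ integer, that is at least $L/r_{ke}$. Thus
\begin{equation}\label{eq:Tke}
 L/r_{ke}\le T_{ke}<2L/r_{ke}\;.
\end{equation}
We let the pairs $(k,e)$ of each arc $e$ be partitioned into \emph{channels}, and write $f(k,e)$ for the channel of a pair. A channel $f$ has two free parameters $q_f>0$ and $m_f\ge1$, and we set
\[
 \textstyle
 R_f=\sum_{(k,e)\in f}r_{ke}\;,\quad \bar T_f=\max_{(k,e)\in f}T_{ke}\;,\quad
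 \Delta_f(x)=\max\{x^{1/3},\,x^{2/3}/m_f\}\;.
\]
Finally, each arc has a prescribed \emph{gap} $G_e\ge0$.

\begin{proposition}\label{prop:win}
There is a constant $c_0\ge1$ such that, for any channels and gaps, each token $(k,j)$ can be given a closed interval (its window) on every arc of $P_k$ so that:
\begin{itemize}
 \item[(a)] its first window starts no earlier than $jT_k$, and each later one starts at least $G_e$ after the end of the window on the preceding arc $e$;
 \item[(b)] if its window on the last arc $e^*$ ends at $\beta$, then
 \[
  \textstyle\beta+G_{e^*}\le(j+1)T_k+\sum_{e\in P_k}\big(G_e+7m_{f(k,e)}q_{f(k,e)}\big)\;;
 \]
 \item[(c)] for every channel $f$ and all $t\le t'$, the number of windows of $f$ contained in $[t,t']$ is at most
 \[
  (t'-t)R_f/L+c_0\,\Delta_f\big(\min\{t'-t,\bar T_f\}/q_f\big)\;.
 \]
\end{itemize}
\end{proposition}
\begin{proof}
Let $\lev(\lambda)=\lceil\log_2\lambda\rceil$. Flow $k$ takes part in the integer \emph{levels} $s$ from $\lev(T_k)$ down to the smallest of the numbers $\lev(T_{ke})$ and $\lev(q_{f(k,e)})$, $e\in P_k$. A pair $(k,e)$ in channel $f$ is \emph{active} at level $s$ if $s\le\lev(T_{ke})$ and $2^s>q_f$.

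\smallskip
\noindent
\emph{Cuts and offsets.} At level $s$, give arc $e\in P_k$ the weight $\Delta_f(2^s/q_f)^{-2}\le1$, where $f=f(k,e)$, if the pair is active, and weight $0$ otherwise. Scan $P_k$ and make a \emph{cut} whenever the weight accumulated since the last cut reaches $1$. This divides $P_k$ into \emph{segments} of weight less than $2$, and the number of cuts is at most the total weight. Let $X_{ke}$ be the sum of $2^{s-1}$ over the levels with a cut right after $e$. We have $x/\Delta_f(x)^2=\min\{x^{1/3},m_f^2x^{-1/3}\}$, and both terms equal $m_f$ at $x=m_f^3$. So the sum of this quantity over all $x=2^s/q_f$ is at most $2m_f/(1-2^{-1/3})<10m_f$. Therefore
\begin{equation}\label{eq:cuts}
 \textstyle\sum_{e\in P_k}X_{ke}\le5\sum_{e\in P_k}m_{f(k,e)}q_{f(k,e)}\;.
\end{equation}
Define the \emph{offsets} by $o_{ke}=0$ on the first arc and, for consecutive arcs $e,e'$,
\begin{equation}\label{eq:off}
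 o_{ke'}=o_{ke}+G_e+X_{ke}+q_{f(k,e)}+q_{f(k,e')}\;.
\end{equation}
Cuts and offsets are fixed before any sign is chosen.

\smallskip
\noindent
\emph{Halving.} Consider for now only the tokens with $j<j_{\max}$. Token $(k,j)$ starts on $e$ with the interval $o_{ke}+[jT_k,(j+1)T_k]$. Process the levels in decreasing order. At level $s$, all intervals of the participating flows have length in $(2^{s-1},2^s]$. Apply Lemma \ref{lem:tent} with $W=2^s$, taking as indices the channels with $q_f<2^s$ and as tolerances $\Delta_f(2^s/q_f)$. An item is a token together with one segment of its path, and it carries the current intervals of the token on the active arcs of that segment. On \emph{all} arcs of the segment, keep the left half of the interval if the sign is $+1$ and the right half otherwise.

\smallskip
\noindent
The \emph{reference interval} of a token on $e$ is its interval just before level $\lev(T_{ke})$; it has length $T_{ke}$. The \emph{window} is its interval just after the last level at which $(k,e)$ is active, or the reference interval if the pair is never active. In both cases the window has length at most $q_{f(k,e)}$.

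\smallskip
\noindent
\emph{Properties (a) and (b).} Let $\pi_e$ be the left endpoint of the token's interval on $e$ after all levels; it lies in the window. On consecutive arcs $e,e'$ the same half is kept at every level with no cut between them, so $\pi_{e'}-o_{ke'}\ge\pi_e-o_{ke}-X_{ke}$. With \eqref{eq:off} and the bound on the window lengths this gives (a). The last window ends by $(j+1)T_k+o_{ke^*}$, so \eqref{eq:cuts} and \eqref{eq:off} give (b).

\smallskip
\noindent
\emph{Property (c).} The number to be bounded is at most $\sum_I\big(U_I(t')-U_I(t)\big)$, where $I$ ranges over the windows of $f$. The reference intervals of a pair $(k,e)$ have disjoint interiors and length at least $L/r_{ke}$. Hence the same sum over the reference intervals is at most $(t'-t)R_f/L$. The difference between the two sums is the sum of the increments of the functions $E_f$ of Lemma \ref{lem:tent} over the levels with $2^s<2\bar T_f$. Put $x=(t'-t)/q_f$ and $\bar x=\bar T_f/q_f$. The difference is then at most a constant times
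\[
 \textstyle\sum_{y=2^s/q_f<2\bar x}\Delta_f(y)\min\{1,(x/y)^{3/4}\}\;.
\]
Since $2^{1/3}\le\Delta_f(2y)/\Delta_f(y)\le2^{2/3}$ and $2/3<3/4$, the terms grow geometrically for $y\le x$ and decay geometrically for $y>x$. So the sum is $O(\Delta_f(x))$. Dropping the minimum shows that it is also $O(\Delta_f(\bar x))$.

\smallskip
\noindent
Finally, each token has finitely many possible tuples of windows, independently of $j_{\max}$, and (a)--(c) survive the deletion of tokens. K\H{o}nig's lemma extends the assignment to all tokens.
\end{proof}

\section{The Full Schedule}\label{sec:algo}

Each arc serves its tokens by \emph{earliest deadline first}: whenever it is free, it picks among the unserved tokens whose window has started one whose window ends first. A token occupies the arc for time $p_e$ whether or not it carries a packet. The next fact is standard.

\begin{lemma}\label{lem:edf}
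If every interval $[t,t']$ contains at most $(t'-t)/p_e+B$ windows of arc $e$, then a token with window $[\alpha,\beta]$ is completed on $e$ by time $\beta+(B+1)p_e$.
\end{lemma}
\begin{proof}
Only finitely many windows end by $\beta$, so the token is eventually served. Take the maximal sequence of back-to-back transmissions that ends with it and in which all windows end by $\beta$, and let $t_0$ be its start. Just before $t_0$ the arc was idle, or was serving a token with a later deadline, picked at time $t_0-p_e$. In both cases all windows of the sequence lie in $[t_0-p_e,\beta]$. Hence there are at most $(\beta-t_0)/p_e+1+B$ of them.
\end{proof}

\subsection{Proof of Theorem \ref{thm:up}}

Note that $\mu_e\ge1$. Set $B_e=18c_0^3\mu_e$ and $G_e=(B_e+1)p_e+l_e$. We choose the channels of $e$ so that Proposition \ref{prop:win}(c) gives the hypothesis of Lemma \ref{lem:edf} with $B=B_e$. Write $x=(t'-t)/p_e$. The first terms in (c), summed over the channels of $e$, amount to $(1-\varepsilon_e)x$. There are three cases, according to which term attains $\mu_e$.
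\begin{description}
 \item[(i)] If $\mu_e=M_e^{1/3}$, use one channel with $q_f=p_e$ and $m_f=\mu_e$. By \eqref{eq:Tke}, $\bar T_f/q_f\le2M_e$, so the second term in (c) is at most $c_0\Delta_f(2M_e)\le2c_0\mu_e$.
 \item[(ii)] If $\mu_e=J_e/\sqrt b$, use one channel for each value $s$ of $\lev(T_{ke})$. By \eqref{eq:Tke} there are at most $3J_e$ of them. Take $m_f=6/\sqrt b$ and $q_f=2^s/m_f^3$. Then $\Delta_f(\bar T_f/q_f)\le m_f$, so the second terms add up to at most $18c_0\mu_e$. Moreover $2^s<4L/r_{ke}$, so $7m_fq_f\le bL/r_{ke}$.
 \item[(iii)] If $\mu_e=\varepsilon_e^{-1/2}$, use one channel as in (i). With $x=\mu_e^3y$,
 \[
  c_0\Delta_f(x)-\varepsilon_ex=\mu_e\big(c_0\max\{y^{1/3},y^{2/3}\}-y\big)\le c_0^3\mu_e\;.
 \]
\end{description}
In every case $7m_fq_f\le bL/r_{ke}+7\mu_ep_e$. By Lemma \ref{lem:edf} and property (a), each token reaches each arc before its window there starts, so the timetable is feasible. By (b), token $(k,j)$ reaches the destination by time
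\[
 \textstyle(j+1)T_k+\sum_{e\in P_k}\big(bL/r_{ke}+c_1\mu_ep_e+l_e\big)\;,\qquad c_1=18c_0^3+8\;.
\]

\noindent
It remains to put packets on tokens. Let the packets of flow $k$ be injected at times $t_1\le t_2\le\dots$ Packet $\nu$ takes token $j_\nu=\max\{\lceil t_\nu/T_k\rceil,\,j_{\nu-1}+1\}$, with $j_0=-1$. Then $j_\nu=\lceil t_{\nu'}/T_k\rceil+\nu-\nu'$ for some $\nu'\le\nu$. The arrival constraint gives $(\nu-\nu'+1)L\le\sigma_k+z_k(t_\nu-t_{\nu'})$, whence
\[
 j_\nu T_k\le t_{\nu'}+(\nu-\nu'+1)T_k\le t_\nu+\sigma_k/z_k\;.
\]
Since $T_k=L/z_k$, this proves \eqref{eq:new}. \qed

\subsection{Adding flows one at a time}

In single-flow DCR a new flow must be admitted without disturbing the old ones. Over a finite horizon this costs a logarithmic factor. We use the algorithm of Alweiss, Liu and Sawhney \cite[Theorem 1.1]{ALS21}. Given $N$ vectors of norm at most $1$ in $\RR^d$, fixed in advance and revealed one by one, it signs them online so that, with probability $1-\delta$, all partial sums have $\ell_\infty$ norm $O(\log(dN/\delta))$.

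\begin{corollary}\label{cor:online}
Suppose that each flow needs finitely many tokens, that the flows are revealed in an order fixed in advance, and that none is withdrawn. Assume that bounds $\bar M_e\ge M_e$ and $\bar J_e\ge J_e$ are known, as well as a bound $\Lambda\ge2$ on the number of active triples (token, arc, level). Then the windows of each flow can be fixed for good when it is revealed so that, with probability at least $1-1/\Lambda$, \eqref{eq:new} holds with $\mu_e=\min\{\bar M_e^{1/3},\bar J_e/\sqrt b\}$ and $c_1=O(\log\Lambda)$.
\end{corollary}
\begin{proof}
In cases (i) and (ii) above, the channels, cuts and offsets of a flow depend only on that flow and on the known bounds. Replace the Koml\'os bound by an independent copy of the online algorithm for each level, with $\delta=\Lambda^{-2}$, and process each new flow from its top level down. The vectors of a level are determined by the signs of the higher levels, so conditionally on those they are fixed in advance. There are at most $\Lambda$ nonzero vectors, and at most $\Lambda$ levels contain one. With $d_0=O(\log\Lambda)$ they have $O(\Lambda\log\Lambda)$ nonzero coordinates in all. So Proposition \ref{prop:win} holds with $c_0=O(\log\Lambda)$, and in cases (i) and (ii) it suffices to take $B_e=18c_0\mu_e$.
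\end{proof}

\section{The lower bound}\label{sec:lower}

In half a period, a flow sends half a packet on average but always an integer number. We route slow flows so that these errors cannot cancel on most arcs. Two escapes must be closed: the schedule may change the timing of a flow along its path, and it may pause the other traffic to let the slow flows pass together. The next two subsections deal with them in turn.

\subsection{A robust discrepancy bound}

For an $n\times n$ matrix $Y$ let $\var(Y)=\sum_i\sum_{u\ge2}|Y_{ui}-Y_{u-1,i}|$.

\begin{lemma}\label{lem:matrix}
There are constants $0<\gamma<1$ and $n_0$ such that, for every power of two $n\ge n_0$, some $H\in\{-1,1\}^{n\times n}$ has the following property. Every $Y\in(\ZZ+\frac12)^{n\times n}$ with $\sum_i|Y_{1i}|\le3n$ and $\var(Y)\le\gamma n$ satisfies
\[
 \textstyle\sum_u\big|\sum_iH_{ui}Y_{ui}\big|\ge\gamma n^{3/2}\;.
\]
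\end{lemma}
\begin{proof}
Let $\eta=2^{-38}/9$, $\gamma=\eta^2/30$ and $n_0=\eta^{-2}$, and let $H$ have independent uniform entries.

\smallskip
\noindent
We first compress $Y$ by adaptive bisection, as in \cite{BS67}. For a column $i$ and an interval $I$ of rows, let $v(i,I)$ be the variation of that column within $I$. Starting from each whole column, bisect $I$ as long as $v(i,I)^2|I|>n$. An interval bisected at depth $d$ has $v>2^{d/2}$, so there are at most $\gamma n\sum_d2^{-d/2}\le n$ bisections. We end with at most $2n$ \emph{cells} $(i,I)$, each with $v(i,I)^2|I|\le n$. The \emph{sketch} of $Y$ consists of the cells, their variations and their top entries.

\smallskip
\noindent
The bisection forest is encoded by $3n$ bits. Encode the top entries of column $i$ by $Y_{1i}-\frac12$ and their successive differences. Together with the variations, this is an integer vector with at most $4n$ entries and $\ell_1$ norm at most $5n$. Hence there are at most $2^{3n}\cdot2^{4n}\binom{9n}{4n}\le2^{16n}$ sketches. Fix one, and let $\hat Y$ be the matrix that equals the top entry throughout each cell.

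\smallskip
\noindent
Since $|\hat Y_{ui}|\ge\frac12$, the Erd\H{o}s--Littlewood--Offord inequality \cite{E45} says that $\sum_iH_{ui}\hat Y_{ui}$ lies in any given half-open interval of length $1$ with probability at most $2^{-n}\binom n{n/2}\le n^{-1/2}$. So its absolute value is below $4\eta\sqrt n$ with probability at most $9\eta=2^{-38}$. The rows are independent, so this happens for at least half of them with probability at most $2^n2^{-19n}$. Outside this event,
\begin{equation}\label{eq:main}
 \textstyle\sum_u\big|\sum_iH_{ui}\hat Y_{ui}\big|\ge2\eta n^{3/2}\;.
\end{equation}

\noindent
Next fix $\omega\in\{-1,1\}^n$. For a cell $(i,I)$ let $W_{iI}$ be the largest absolute value of a suffix sum of $(\omega_uH_{ui})_{u\in I}$. Summation by parts shows that every $Y$ with the given sketch satisfies
\begin{equation}\label{eq:rest}
 \textstyle\sum_u\omega_u\sum_iH_{ui}(Y_{ui}-\hat Y_{ui})\le\sum_{(i,I)}v(i,I)\,W_{iI}\;.
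\end{equation}
The $W_{iI}$ are independent, and L\'evy's maximal inequality gives $\EE e^{\lambda W_{iI}}\le4e^{\lambda^2|I|/2}$ for $\lambda\ge0$. The variations are integers, so at most $\gamma n$ cells have $v>0$, and $\sum v(i,I)^2|I|\le\gamma n^2$. By the exponential Markov inequality, the right-hand side of \eqref{eq:rest} reaches $\eta n^{3/2}$ with probability at most $4^ne^{-\eta^2n/(2\gamma)}\le2^{-19n}$.

\smallskip
\noindent
As $2^{16n}(2^{-18n}+2^n2^{-19n})<1$, some $H$ avoids all these events, for all sketches and all $\omega$. For this $H$, maximizing \eqref{eq:rest} over $\omega$ and subtracting from \eqref{eq:main} leaves at least $\eta n^{3/2}\geq\gamma n^{3/2}$.
\end{proof}

\subsection{The instances}

Given $a\ge1$, let $n\ge n_0$ be the smallest power of two with $\sqrt n>7200\,a/\gamma$, and take $H$ from Lemma \ref{lem:matrix}. Let $T=2\lceil16an/\gamma\rceil$, and choose $C\in\{T-\lceil a\rceil,\,T-\lceil a\rceil-1\}$ not divisible by $3$. Then
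\[
 n=O(a^2)\;,\qquad T=O(a^3)\;,\qquad C\ge n\;,\qquad a\le T-C\le3a\;.
\]
Hence we can fix the constant $c_2\le1$ so that $T\le a^3/c_2$ and $c_2/a^2\le\gamma/(32n)$.

\smallskip
\noindent
All flows are periodic. There are $n$ \emph{probes} of rate $1/T$, one for each column of $H$. For each row $u$ there is a separate \emph{family} of \emph{bundles}: $V_m$ for $1\le m\le C$, and $V'_m,V''_m$ for $1\le m\le C/2$. We write $V_0$ for the empty bundle. A bundle of index $m$ consists of $m$ flows of rate $1/T$ in instance (i), and of one flow of rate $m/T$ in instance (ii).

\smallskip
\noindent
The network has $K$ \emph{blocks}, where $K$ will be large in terms of $a$ and $D$. Each block has $n$ \emph{stages}. Stage $u$ consists of the following \emph{main arcs}, in which the bundles are those of family $u$:
\begin{itemize}
 \item for each $1\le m\le C/2$, three \emph{calibration arcs}, each carrying $V_{C-2m}$ and one of the three pairs from $V_m,V'_m,V''_m$;
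 \item for each $C/2<m\le C$, one calibration arc carrying $V_m$ and $V_{C-m}$;
 \item for each sign $\pm$, one \emph{test arc} carrying the $n_u^\pm$ probes $i$ with $H_{ui}=\pm1$, and the bundle $V_{C-n_u^\pm}$.
\end{itemize}
The bundles on an arc are distinct, because $C\ne3m$. The main arcs are vertex-disjoint, and are listed block by block and stage by stage. Each flow visits its main arcs in this order, along connecting arcs from the head of one to the tail of the next. The graph is thus acyclic.

\smallskip
\noindent
Every main arc has load exactly $C/T$, and a connecting arc carries a subset of the flows of a main arc. So $M_e\le T\le a^3/c_2$ and $\varepsilon_e\ge a/T\ge c_2/a^2$. In instance (ii) each arc carries at most two different rates. A probe has at most $2nK$ hops. A bundle uses between one and eight main arcs in each block, and so has at most $16K$ hops.

\subsection{Proof of Theorem \ref{thm:low}}

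Let $b=0$ in instance (i) and $b=c_2/a^2$ in instance (ii), and put $\theta(r)=a+b/r$. Suppose that some schedule has all delays at most $D+h\theta(r)$. Then a flow never has more than $1+r(D+h\theta(r))$ packets in the network. By the choice of the parameters,
\begin{equation}\label{eq:theta}
 \theta(1/T)\le\frac{\gamma T}{16n}\;,\qquad\text{and}\qquad\sum r\,\theta(r)\le2a\ \text{ over the flows of any bundle.}
\end{equation}
Draw a block $j$ and a time $t\in[0,\Theta]$ uniformly and independently, and look at the interval $(t,t+\tau]$ with $\tau=T/2$. We write $o(1)$ for terms that vanish when first $\Theta\to\infty$ and then $K\to\infty$, with $a$ and $D$ fixed.

\smallskip
\noindent
\emph{Main arcs are almost always busy.} Fix a main arc by its position within the block. Let $\phi$ be the number of transmissions that it completes in $(t,t+\tau]$, minus $C/2$. Delays are bounded and the load is $C/T$, so $\EE\phi=o(1)$. As $\tau$ is an integer, at most $\tau$ transmissions are completed, so $\phi\le(T-C)/2$. Hence
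\begin{equation}\label{eq:busy}
 \EE|\phi|\le T-C+o(1)\le3a+o(1)\;.
\end{equation}

\noindent
\emph{Bundles cannot pause.} For a bundle $V$ of index $m$, let $x_V(j,t)$ count its packets that have completed their last main arc of block $j$ by time $t$, and let $x_V(0,t)$ count those injected. Define
\begin{align*}
 y_V&=x_V(j,t+\tau)-x_V(j,t)-m/2\;,\\
 Z_V&=\big[x_V(j-1,t)-x_V(j,t)\big]+\big[x_V(j-1,t+\tau)-x_V(j,t+\tau)\big]\;.
\end{align*}
Summed over $j$, each bracket is at most the number of packets of $V$ in the network. So \eqref{eq:theta} gives $\EE Z_V\le2\cdot16\cdot2a+o(1)=64a+o(1)$. At any time, the number of packets of $V$ that have completed a given main arc of block $j$ lies between $x_V(j,\cdot)$ and $x_V(j-1,\cdot)$. Thus the number of its completions on that arc in $(t,t+\tau]$ is within $Z_V$ of $m/2+y_V$.

\smallskip
\noindent
A calibration arc carries at most three bundles. By \eqref{eq:busy}, for large $K$ and $\Theta$ each such arc satisfies
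\[
 \textstyle\EE\big|\sum_{V\text{ on the arc}}y_V\big|\le R\;,\qquad R=200a\;.
\]
Fix a family and let $y^*=\max_m\EE|y_{V_m}|$, which is finite. For $m\le C/2$, add the sums of the two arcs of the triple that carry $V_m$ and subtract the sum of the third. The result is $2y_{V_m}+y_{V_{C-2m}}$, so $\EE|y_{V_m}|\le(3R+y^*)/2$. For $m>C/2$, the arc shared with $V_{C-m}$ then gives $\EE|y_{V_m}|\le R+(3R+y^*)/2$. It follows that $y^*\le5R$.

\smallskip
\noindent
\emph{Probes must be balanced.} Let $Y_{ui}$ be the number of packets of probe $i$ that complete its test arc of stage $u$ of block $j$ in $(t,t+\tau]$, minus $\frac12$. On a test arc, $\phi$ is the sum of the $Y_{ui}$ with $H_{ui}=\pm1$, plus a term within $Z_V$ of $y_V$, where $V$ is the bundle on that arc. So this sum has expected absolute value at most $3a+64a+5R+o(1)\le6R$. Subtracting the two signs and summing over the rows,
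\begin{equation}\label{eq:bal}
 \textstyle\EE\sum_u\big|\sum_iH_{ui}Y_{ui}\big|\le12Rn=2400\,an\;.
\end{equation}

\noindent
\emph{Probes cannot be balanced.} The entries of $Y$ lie in $\ZZ+\frac12$. The nonnegative variable $\sum_i(Y_{1i}+\frac12)$ has mean $n/2+o(1)$, so $\sum_i|Y_{1i}|\le3n$ except with probability $\frac14+o(1)$. Further, $|Y_{ui}-Y_{u-1,i}|$ is at most the number of packets of probe $i$ that have completed stage $u-1$ of the block but not stage $u$ at time $t$, plus the same number at time $t+\tau$. Summing over $u$ and $i$, averaging over $j$ and using \eqref{eq:theta},
\[
 \EE\var(Y)\le2n\cdot\frac{2n\,\theta(1/T)}{T}+o(1)\le\frac{\gamma n}4+o(1)\;.
\]
Hence, for large $K$ and $\Theta$, both hypotheses of Lemma \ref{lem:matrix} hold with probability at least $\frac13$. The left-hand side of \eqref{eq:bal} is then at least $\gamma n^{3/2}/3$, which exceeds $2400\,an$ by the choice of $n$. The estimates are uniform over the schedules considered, so for large $K$ no such schedule exists. \qed

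\section{Conclusions}\label{sec:end}

For equal-size packets and fully reserved links, the best worst-case latency per hop is the cube root of the ratio between link speed and smallest reservation, in units of one transmission time. The term $L/r$ of the DCR model can be reduced, but it cannot be dropped unless rates are bounded away from zero or some capacity is left unused. These results are asymptotic. The constants are large, the timetable needs synchronized clocks, and for flows that reserve a fixed fraction of a link, as in the experiments of \cite{FGMS26}, formula \eqref{eq:srp} is already optimal up to a constant.

\smallskip
\noindent
Three questions remain. First, when $b>0$ our bounds differ by at most the factor $J_e\le2+\log_2M_e$ besides constants, and we do not know whether it is needed. Second, Corollary \ref{cor:online} admits new flows but does not let old ones leave. Third, it would be useful to know how close a distributed scheduler with small constants can come to the cube-root law.

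\end{document}
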